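# Zero-Sum Stochastic Stackelberg Games in Polylogarithmically Many Bellman Backups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goktas, Zhao, and Greenwald showed that value iteration finds the equilibrium value of a zero-sum stochastic Stackelberg game to within $\varepsilon$ in $O(H\log(H/\varepsilon))$ Bellman backups, where $H=1/(1-\gamma)$. Recent algorithms for sup-norm contractions replace the factor $H$ by a polynomial in the number of states. We remove both dependencies. Call a game $(K,\kappa)$-diffuse if every transition law has density at most $K$ with respect to one reference probability measure, apart from a remainder of mass at most $\kappa$. For each $\kappa<1/2$, we show that $O(K\log^2(H/\varepsilon))$ backups suffice, on any standard Borel state space and without any ergodicity assumption. This covers all finite games, all games of finite transition rank, and all games with a compact state space and setwise continuous transitions. For finite games, a polynomial-time variant uses $K^{O(1)}\log^2(H/\varepsilon)$ backups. Finally, we show that the threshold $1/2$ is exact: $(3,1/2)$-diffuse games require $\Omega(H\log(1/\varepsilon))$ backups, even with randomization.

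---

In a **zero-sum stochastic Stackelberg game**, a leader and a follower steer a Markov process. At each state, the leader moves first and thereby restricts the actions open to the follower. Goktas, Zhao, and Greenwald [1] introduced these games along with their solution concept, the **recursive Stackelberg equilibrium (recSE)**. Their main result is that the recSE value is the fixed point of a contraction $C$, so that it can be computed by value iteration.

The unit of work in this result is the **backup**, i.e., one application of $C$, which solves a constrained min-max problem at every state. Suppose that rewards lie in $[-1,1]$, and write $H=1/(1-\gamma)$ and $\Lambda=\ln(2H/\varepsilon)$. Value iteration reaches accuracy $\varepsilon$ in $O(H\Lambda)$ backups, a number that can be exponential in the bit length of the discount factor $\gamma$.

For games with $n$ states, it is now known that the factor $H$ can be traded for $n$ [3], and in polynomial time for a power of $n$ [4, 5, 6]. These results do not help when $n$ exceeds $H$. In particular, they do not apply to continuous state spaces, such as the spaces of budgets studied in [1].

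In this paper, we show that the number of states can be replaced by a measure of how concentrated the transitions are. A game is **$(K,\kappa)$-diffuse** if some probability measure $\mu$ satisfies
$$p(A\mid s,x,y)\le K\mu(A)+\kappa$$
for all sets $A$, states $s$, and actions $x,y$. The table compares our bounds with earlier ones, for fixed $\kappa$.

| Result | Games | Backups | Other work |
|---|---|---|---|
| Value iteration [1] | all | $O(H\Lambda)$ | none |
| Chen, Li, Yannakakis [3] | $n$ states | $O(n\Lambda)$ | exponential |
| OpenAI [4], as analyzed in [6] | $n$ states | $O(n^{60}(\Lambda+\log n))$ | polynomial |
| **Theorem 1** | any state space, $\kappa<1/2$ | $O(K\Lambda^2)$ | exponential |
| **Theorem 2** | finite, $\kappa<1/2$ | $O(K^{60}\Lambda^2)$ | polynomial |
| **Corollary 2** | $K=3$, $\kappa=1/2$ | $\Omega(H\log(1/\varepsilon))$ | unrestricted |
| **Corollary 2** | $\kappa=0$ | $\Omega(\min\{K,H\log(1/\varepsilon)\})$ | unrestricted |

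Thus, for fixed $K$, value iteration can be accelerated exponentially when $\kappa<1/2$, while its rate is optimal at $\kappa=1/2$. The dependence on $K$ in Theorem 1 is optimal up to logarithmic factors.

Our main tool is a repair lemma. If an estimate of the value is accurate outside an unknown set of small measure, then $O(\Lambda)$ clipped backups make it accurate everywhere. The procedure does not need to know how accurate the estimate was.

**Related Work.** The contraction argument goes back to Shapley [2]. Goktas, Prakash, and Greenwald [7] study policy gradient methods for convex-concave Stackelberg games. For sup-norm contractions in dimension $n$, Chen, Li, and Yannakakis [3] bound the number of queries by querying balanced points. Soleymani and Farina [8] obtain quasipolynomial time, and OpenAI [4] obtains polynomial time. Asadi et al. [9] adapt the latter method to concurrent games with doubly exponential horizons. The bounds in [3, 4, 8, 9] all grow with the number of states.

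We borrow from OpenAI's method, following the accounts of Fearnley [5] and of Lu, Xiao, and Fang [6]. The experts, their multiplicative update, and the use of medians in Section 3 come from that method. So do the recursion and its amortized analysis in Appendix C. Our contributions are the repair lemma, its use to eliminate the number of states from that method, and the lower bound.

Density bounds on transitions are a familiar hypothesis in approximate dynamic programming [10, 11], where the resulting bounds are polynomial in $H$. Diffuseness is also a quantitative form of Doeblin's condition (D). Our clipping step resembles iterative soft thresholding [12]. Goyal and Grand-Clément [13] prove the rate of value iteration optimal among first-order methods for general MDPs. Our lower bound, which uses a hidden chain in the style of Nemirovski and Yudin [14], holds for all algorithms, and even when half of every transition has bounded density.

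## 1 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the sup norm. The bounded Borel functions on the state space are denoted by $\mathcal B$. Medians of functions are taken pointwise, and $\operatorname{sign}(0)=1$.

A game $(\mathcal S,\mathcal X,\mathcal Y,r,g,p,\gamma)$ has a standard Borel state space $\mathcal S$, nonempty compact Euclidean action sets $\mathcal X,\mathcal Y$, and a discount factor $\gamma\in(0,1)$. At state $s$, the leader picks $x\in\mathcal X$, and the follower then picks $y$ from
$$\mathcal Y(s,x)=\{y\in\mathcal Y: g(s,x,y)\ge0\}.$$
The leader pays $r(s,x,y)$, and the next state is drawn from $p(\cdot\mid s,x,y)$.

**Assumption 1.**

1. The functions $r$, $g$, and $p(A\mid\cdot)$, for every Borel set $A$, are Borel in $s$ and continuous in $(x,y)$. Moreover, $|r|\le1$.
2. For each $s$, the correspondence $x\mapsto\mathcal Y(s,x)$ is nonempty-valued and continuous.

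This adds to the assumption of [1] the usual conditions for measurability and for attainment of the minimum (cf. [15]). Some such condition is needed. With one state, $\mathcal X=\mathcal Y=[0,1]$, $g=-xy$, and $r=(x+y)/2$, the leader has no optimal action.

The **Bellman operator** is
$$(Cv)(s)=\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y(s,x)}\Big\{r(s,x,y)+\gamma\int v\,dp(\cdot\mid s,x,y)\Big\}.$$
A stationary profile $\pi=(\pi_x,\pi_y)$ is **greedy** for $v$ if it solves this min-max problem at every state. Let $v^\pi$ be its expected discounted payoff. The profile is a **recSE** if it is greedy for $v^\pi$. The next proposition is the existence theorem of [1] in this setting. All omitted proofs are in the appendix.

**Proposition 1.** *Under Assumption 1, $C$ maps $\mathcal B$ into itself, every $v\in\mathcal B$ has a Borel greedy profile, and*
$$|Cu-Cv|(s)\le\gamma\sup_{x,y}\int|u-v|\,dp(\cdot\mid s,x,y).\tag{1}$$
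*The operator has a unique fixed point $v^*$, which satisfies $\|v^*\|\le H$, and every profile greedy for $v^*$ is a recSE. If $\|v-v^*\|\le\varepsilon$ and $\pi$ is greedy for $v$, then both $v^\pi$ and the follower's best-response value against $\pi_x$ are within $3H\varepsilon$ of $v^*$.*

Dividing $\varepsilon$ by $3H$ changes $\Lambda$ by at most a constant factor. Hence our upper bounds for values also hold for approximate equilibrium policies.

**Computational Model.** Fix $\varepsilon\in(0,1]$, and set
$$\tau_0=\frac\varepsilon2,\qquad \eta=\frac{\varepsilon}{10\lceil H\rceil},\qquad \mathcal Z=\eta\mathbb Z\cap[-H,H],\qquad N=|\mathcal Z|.$$
Then $(1-\gamma)\tau_0\ge5\eta$ and $\ln N=O(\Lambda)$. Let $\bar v:\mathcal S\to\mathcal Z$ be $v^*$ rounded toward zero, so that $\|\bar v-v^*\|\le\eta$.

An algorithm knows $\gamma$ and the diffuseness data $\mu,K,\kappa$, and otherwise accesses the game only through backups. In our upper bounds, a backup of $u$ may return any $\widetilde Cu\in\mathcal B$ with $\|\widetilde Cu-Cu\|\le\eta$. Our lower bounds hold for exact backups.

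## 2 Properties of Diffuse Games

In this section, we show that several standard classes of games are diffuse. We then prove the repair lemma.

**Definition 1.** Let $K\ge1$ and $\kappa\ge0$. A game is **$(K,\kappa)$-diffuse** with respect to a probability measure $\mu$ on $\mathcal S$ if $p(A\mid s,x,y)\le K\mu(A)+\kappa$ for all Borel sets $A$ and all $s,x,y$.

This condition does not imply mixing. A diffuse game can have several closed classes, or classes that communicate arbitrarily slowly.

**Proposition 2.**

1. *If all transition laws have density at most $K$ with respect to $\mu$, the game is $(K,0)$-diffuse. In particular, every game with $n$ states is $(n,0)$-diffuse.*
2. *If the transition laws span a $d$-dimensional space of signed measures, the game is $(2d,0)$-diffuse.*
3. *Suppose that $\mathcal S$ is a compact metric space and that $p(A\mid\cdot)$ is continuous in $(s,x,y)$ for every Borel set $A$. Then for every $\kappa>0$, the game is $(K,\kappa)$-diffuse for some finite $K$.*

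Until the end of Section 3, we fix a $(K,\kappa)$-diffuse game with $\kappa<1/2$ that satisfies Assumption 1, and we put
$$\theta=1-2\kappa,\qquad\delta=\frac{\theta}{4K},\qquad\rho=K\delta+\kappa=\frac12-\frac\theta4.$$

A backup shrinks an error that is confined to a small set, but it also spreads that error to all states. The following procedure prevents the spreading. It moves each value only as far as is needed to come within a prescribed distance of its backup.

> **Algorithm 1: $\mathrm{Repair}(u)$**
>
> 1. Set $u_0=u$, $R_0=2H$, and $J=\lceil(2/\theta)\ln(2H/\eta)\rceil$.
> 2. For $i=0,\dots,J-1$, let $u_{i+1}(s)$ be the point nearest to $u_i(s)$ in the interval
> $$I_i(s)=\big[\widetilde Cu_i(s)-\rho R_i,\ \widetilde Cu_i(s)+\rho R_i\big],$$
> and set $R_{i+1}=2\rho R_i$.
> 3. Return $\widetilde Cu_J$.

**Lemma 1 (Repair).** *Algorithm 1 uses $O(\Lambda/\theta)$ backups. For every $u\in\mathcal B$ with $\|u\|\le H$ and every $\tau\ge\tau_0$,*
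$$\mu\{|u-\bar v|>\tau\}\le\delta\quad\Longrightarrow\quad\|\mathrm{Repair}(u)-\bar v\|<\tau.$$

*Proof.* The number of backups is $J+1$. Let $A=\{|u-\bar v|>\tau\}$ and $t=\tau+\eta$. We show by induction that
$$|u_i-v^*|\le t+R_i\mathbf 1_A.\tag{2}$$
For $i=0$, this follows from the definition of $A$ and from $\|u-v^*\|\le2H$.

Suppose that (2) holds for $i$. Every transition law gives $A$ probability at most $\rho$, so (1) yields
$$\|\widetilde Cu_i-v^*\|\le\gamma t+\rho R_i+\eta\le t+\rho R_i.\tag{3}$$
Hence $I_i(s)$ meets the interval $I^*(s)=[v^*(s)-t,\,v^*(s)+t]$, say at a point $b$. There are two cases.

- If $s\notin A$, then $u_i(s)\in I^*(s)$. The projection $u_{i+1}(s)$ lies between $u_i(s)$ and $b$, so it also belongs to $I^*(s)$.
- If $s\in A$, then $|u_{i+1}(s)-b|$ is at most the length of $I_i(s)$, which is $R_{i+1}$.

This proves (2) for $i+1$.

Since $2\rho=1-\theta/2$, we have $R_J\le\eta$. The first inequality in (3), with $i=J$, gives $\|\widetilde Cu_J-v^*\|\le\gamma\tau+3\eta$. Therefore $\|\widetilde Cu_J-\bar v\|\le\gamma\tau+4\eta$, which is less than $\tau$ because $(1-\gamma)\tau\ge5\eta$. ∎

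The factor $2$ in $R_{i+1}=2\rho R_i$ is the reason we need $\kappa<1/2$. Section 4 shows that no algorithm avoids this restriction.

## 3 Computing Recursive Stackelberg Equilibrium

In this section, we prove our upper bounds. By Lemma 1, it is enough to approximate $\bar v$ outside a set of measure $\delta$. The lemma also lets us learn from a poor estimate, since the repaired function shows the direction of the error on the worst $\delta$-fraction of the states.

We gather this information with the experts of [4]. An **expert** $e$ holds a finite list of guesses $(s_i,a_i)\in\mathcal S\times\mathcal Z$ and a **floor** $\tau_e>0$. It is **correct** if $a_i=\bar v(s_i)$ for all $i$. Its **loss** at $u\in\mathcal B$, and its **gain** for a direction $\sigma:\mathcal S\to\{\pm1\}$, are
$$\ell_e(u)=\max\Big\{\tau_e,\ \max_i|a_i-u(s_i)|\Big\},\qquad\psi_e=\lim_{\lambda\downarrow0}\frac{\ell_e(u)-\ell_e(u+\lambda\sigma)}{\lambda}.$$
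Explicitly, give the floor the score $0$, and give the $i$th guess the score $\sigma(s_i)\operatorname{sign}(a_i-u(s_i))$. Then $\psi_e\in\{-1,0,1\}$ is the least score among the terms that attain $\ell_e(u)$.

**Lemma 2.** *Let $\|z-\bar v\|<\tau$ and $\sigma=\operatorname{sign}(z-u)$, and let $e$ be a correct expert.*

1. *If $\tau_e=\tau$, then $\psi_e\ge0$.*
2. *If $\tau_e<\tau$ and $|u-\bar v|(s_i)\ge\tau$ for some $i$, then $\psi_e=1$.*

*Proof.* Wherever $|u-\bar v|\ge\tau$, the numbers $z-u$ and $\bar v-u$ have the same sign. In both cases, every guess that attains the loss is at such a state, and so scores $1$. In the second case, the floor does not attain the loss. ∎

Let $k=\lceil2/\delta\rceil$. Our first algorithm has one expert, with floor $\tau_0$, for each pair $(\mathbf s,\mathbf a)\in\mathcal S^k\times\mathcal Z^k$.

> **Algorithm 2**
>
> 1. Set $w\equiv1$ and $T=2\lceil4k\ln N\rceil+1$.
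> 2. Repeat $T$ times:
>    - Choose $u$ with $\|u\|\le H$ that minimizes, over $\mathcal B$,
>    $$\Phi(u)=\int\sum_{\mathbf a}w(\mathbf s,\mathbf a)\,\ell_{\mathbf s,\mathbf a}(u)\,d\mu^k(\mathbf s).$$
>    - Compute $z=\mathrm{Repair}(u)$ and $\sigma=\operatorname{sign}(z-u)$.
>    - Multiply each $w(\mathbf s,\mathbf a)$ by $1+\psi_{\mathbf s,\mathbf a}/2$.
> 3. Return the median of the $T$ functions $z$.

**Theorem 1.** *Consider a $(K,\kappa)$-diffuse game with $\kappa<1/2$. Under Assumption 1, Algorithm 2 returns a function $v$ with $\|v-v^*\|\le\varepsilon$ after*
$$O\!\left(\frac{K}{(1-2\kappa)^2}\,\log^2\frac{2}{\varepsilon(1-\gamma)}\right)$$
*backups. The implied constant is absolute.*

*Proof.* We first specify the minimizers. We maintain a finite Borel partition of $\mathcal S$, initially trivial, such that $w(\mathbf s,\mathbf a)$ depends on $\mathbf s$ only through the cells that contain $s_1,\dots,s_k$.

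Given any $u\in\mathcal B$, replace it on each cell by its $\mu$-average, or by $0$ on null cells. Each loss is convex in $(u(s_1),\dots,u(s_k))$, so by Jensen's inequality on each product of cells, $\Phi$ does not increase. Clipping to $[-H,H]$ does not increase $\Phi$ either. A minimizer over $\mathcal B$ is therefore given by a finite linear program over cellwise constant functions with values in $[-H,H]$. We use such a minimizer. Splitting each cell according to $\sigma$ then maintains the partition.

The difference quotients that define $\psi$ are bounded by $1$ in absolute value. By dominated convergence and the optimality of $u$, we get $\int\sum_{\mathbf a}w\psi\,d\mu^k\le0$. Thus $\int\sum_{\mathbf a}w\,d\mu^k$ never exceeds its initial value $N^k$. By Jensen's inequality, at all times
$$\Psi:=\int\ln w\big(\mathbf s,(\bar v(s_1),\dots,\bar v(s_k))\big)\,d\mu^k(\mathbf s)\le k\ln N.\tag{4}$$
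Initially, $\Psi=0$.

Call a round *light* if $\mu\{|u-\bar v|>\tau_0\}\le\delta$, and *heavy* otherwise. In a light round, Lemma 1 gives $\|z-\bar v\|<\tau_0$. By Lemma 2, $\Psi$ does not decrease.

In a heavy round, let $\tau$ be the least number with $\mu\{|u-\bar v|>\tau\}\le\delta$. Then $\tau>\tau_0$ and $\mu\{|u-\bar v|\ge\tau\}\ge\delta$, and Lemma 1 gives $\|z-\bar v\|<\tau$. A tuple drawn from $\mu^k$ meets the set $\{|u-\bar v|\ge\tau\}$ with probability at least $1-(1-\delta)^k\ge1-e^{-2}$. By Lemma 2, $\Psi$ increases by at least
$$(1-e^{-2})\ln\tfrac32-e^{-2}\ln2>\tfrac14.$$

By (4), at most $4k\ln N$ rounds are heavy, so a strict majority of the rounds are light. The median $v$ therefore satisfies $\|v-\bar v\|\le\tau_0$, and $\|v-v^*\|\le\tau_0+\eta\le\varepsilon$. There are $O(K\Lambda/\theta)$ rounds, and each uses $O(\Lambda/\theta)$ backups. ∎

Combining Theorem 1 with Proposition 2, where we take $\kappa=1/4$ in part 3, gives the following.

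**Corollary 1.** *Games of transition rank $d$ can be solved with $O(d\Lambda^2)$ backups. Games with a compact state space and setwise continuous transitions can be solved with $O(\Lambda^2)$ backups. In the latter case, the constant depends on $p$, but not on the rewards, the constraints, or the discount factor.*

Theorem 1 counts only backups. Between backups, Algorithm 2 computes the measures of finitely many sets and solves a linear program of exponential size. For finite games, the recursion of [4] makes this work polynomial. Lemma 1 allows us to stop that recursion at depth $O(\log(1/\delta))$, instead of $O(\log n)$.

**Theorem 2.** *Consider a $(K,\kappa)$-diffuse game with $\kappa<1/2$ and $n$ states that satisfies Assumption 1. Suppose that $\gamma,\varepsilon,\mu,K,\kappa$ are rational, and that backups return rational vectors of polynomial length. A deterministic algorithm finds $v$ with $\|v-v^*\|\le\varepsilon$ using $O(K^{60}\theta^{-61}\Lambda^2)$ backups. Its remaining running time is polynomial in $n$, $K/\theta$, and the bit length of these parameters.*

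**Remark 1.** For an arbitrary $n$-state game, take $\mu$ uniform, $K=n$, and $\kappa=0$. Then $\delta<1/n$, so the set $A$ in the proof of Lemma 1 is empty, and a single backup can replace Repair. The two theorems then give $O(n\Lambda)$ and $O(n^{60}\Lambda)$ backups. They thus contain the bounds of [3] and [4] for these games.

## 4 Lower Bounds

In this section, we show that Theorem 1 fails at $\kappa=1/2$, and that its dependence on $K$ is nearly optimal. One construction gives both results.

**Theorem 3.** *Let $\gamma\in(0,1)$, and consider a randomized algorithm that makes at most $q$ exact backups. There is a game with $108(q+1)$ states, finite action sets, and $|r|\le1$, which is $(3,1/2)$-diffuse with respect to the uniform measure, on which the output $v$ satisfies*
$$\|v-v^*\|\ge\tfrac13\gamma^{3(q+1)}$$
*with probability greater than $1/2$.*

The game hides a sequence of small sets of states, and a backup exposes only a constant number of them on average.

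These games are also $(108(q+1),0)$-diffuse. Since $\ln(1/\gamma)\le1/(\gamma H)$, we obtain the following.

**Corollary 2.** *Let $\varepsilon<1/3$ and $Q=\frac{\gamma H}{3}\ln\frac1{3\varepsilon}$. Suppose that an algorithm makes at most $q$ backups and reaches accuracy $\varepsilon$ with probability at least $1/2$.*

1. *If it does so on all finite $(3,1/2)$-diffuse games, then $q+1\ge Q$.*
2. *If it does so on all finite $(K,0)$-diffuse games, then $q+1\ge\min\{K/108,\ Q\}$.*

When $\gamma\ge1/2$ and $\varepsilon\le1/(3H)$, we have $Q=\Omega(H\Lambda)$. In this range, the bound of [1] is optimal up to a constant factor at $\kappa=1/2$. When $H=K$ and $\varepsilon=1/4$, part 2 gives $\Omega(K)$ backups, while Theorem 1 gives $O(K\log^2K)$.

## 5 Conclusion

We showed that the number of backups needed to approximate a recSE can be independent of the number of states and polylogarithmic in the horizon. It suffices that more than half of every transition law, by a fixed margin, has bounded density. Exactly half does not suffice.

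Three questions remain open. The first is whether $\Lambda^2$ can be reduced to $\Lambda$. The second is whether a nearly linear dependence on $K$ is possible in polynomial time. The third is whether the work between backups can be made efficient on continuous state spaces.

## A Omitted Proofs of Section 1

*Proof of Proposition 1.* We use the following selection theorem [16]. Let a Borel subset of a product of Borel spaces have nonempty compact sections, and let a bounded Borel function on it be continuous on each section. Then a Borel selector attains the maximum on every section.

For $v\in\mathcal B$, the objective in the definition of $Cv$ is Borel in $s$ and continuous in $(x,y)$, because $v$ is a uniform limit of simple functions. It is therefore jointly Borel, as is $g$. The selection theorem gives a Borel best reply as a function of $(s,x)$. The inner maximum is thus Borel, and by Berge's theorem it is continuous in $x$. A second application gives a Borel minimizer. Hence $Cv\in\mathcal B$, and a Borel greedy profile exists.

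Changing an objective by at most $b$ everywhere changes its min-max value by at most $b$, which proves (1). Banach's theorem gives $v^*$, and $\|v^*\|\le1+\gamma\|v^*\|$ gives $\|v^*\|\le H$.

Now let $\pi$ be greedy for $v$. Fixing both policies, or only $\pi_x$, gives two $\gamma$-contractions. Their fixed points are $v^\pi$ and the follower's best-response value, respectively. Both contractions map $v$ to $Cv$, so both fixed points lie within $H\|Cv-v\|\le2H\|v-v^*\|$ of $v$. This proves the last claim. Taking $v=v^*$ gives $v^\pi=v^*$, so in that case $\pi$ is a recSE. ∎

## B Omitted Proofs of Section 2

*Proof of Proposition 2.* Part 1 is immediate, with $\mu$ uniform in the finite case.

For part 2, we use a barycentric spanner [17]. Fix coordinates on the span, in which the transition laws form a bounded set. Choose transition laws $p_1,\dots,p_d$ whose determinant has absolute value at least half the supremum over all such choices. By Cramer's rule, every transition law equals $\sum_ic_ip_i$ with $|c_i|\le2$. It is therefore at most $2d\mu$, where $\mu=\frac1d\sum_ip_i$.

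For part 3, let $(\omega_i)_{i\ge1}$ be dense in $\mathcal S\times\mathcal X\times\mathcal Y$, and put $\mu=\sum_i2^{-i}p(\cdot\mid\omega_i)$. By continuity, a $\mu$-null set is null for every transition law.

Suppose that no $K$ works. Then there are sets $A_j$ with $\sup_\omega p(A_j\mid\omega)>2^j\mu(A_j)+\kappa$. In particular, $\mu(A_j)<2^{-j}$, so the sets $B_j=\bigcup_{i\ge j}A_i$ decrease to a null set. The continuous functions $p(B_j\mid\cdot)$ decrease pointwise to $0$ on a compact space. By Dini's theorem they converge uniformly, which contradicts $\sup_\omega p(B_j\mid\omega)>\kappa$. ∎

## C Omitted Proofs of Section 3

*Proof of Theorem 2.* We use the recursion and the constants of [4], as presented in [6, Section 3.3.1]. The substantive changes are the depth, the rule at the leaves, and the initial weights. We give the whole argument.

**The algorithm.** Let $D$ be the least odd integer with $(4/5)^D\le\delta$, and let $c=2^{-14}$. An expert consists of four guesses and a *rule*. The rule is either $*$ or a triple $(j,s_0,a_0)\in[D]\times\mathcal S\times\mathcal Z$. Experts name only states in the support of $\mu$. The initial weight $w^0_e$ is the product of $\mu(s)$ over the four or five states named by $e$, counted with multiplicity. The total initial weight is thus at most $W=(D+1)N^5$.

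A call at depth $d$ receives weights $w$ and a history $u^1,\dots,u^d$. In this call:

- the rule $*$ has floor $\tau_0$;
- a rule $(j,s_0,a_0)$ with $j\le d$ has floor $\max\{\tau_0,|a_0-u^j(s_0)|\}$;
- an expert whose rule has $j>d$ is *asleep*, and has zero loss and zero gain.

A call at depth $D$ is a leaf. It returns $\mathrm{Repair}(\operatorname{median}(u^1,\dots,u^D))$ and its input weights. Every other call plays rounds of the following form.

1. Let $u$ be the lexicographically least minimizer of $\Phi=\sum_ew_e\ell_e$ on the box $[\min\mathcal Z,\max\mathcal Z]^{\mathcal S}$.
2. Make a child call with weights $cw$ and with $u$ appended to the history. Let $(z,w')$ be its result.
3. Compute the gains at $u$ for $\sigma=\operatorname{sign}(z-u)$, and replace $w_e$ by $(1-c)(1+\psi_e/16)w_e+w'_e$.

The call returns the median of the functions $z$ and its final weights. Calls at depths $1,\dots,D-1$ play $T_1=2^{19}+1$ rounds. The root, at depth $0$, starts from $w^0$ and plays $T_0$ rounds, where $T_0$ is the least odd integer exceeding both $T_1$ and $3072\ln(1+W)$.

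Clipping to the box does not increase any loss, so $u$ minimizes $\Phi$ on all of $\mathbb R^{\mathcal S}$. Hence $\sum_ew_e\psi_e\le0$. By induction from the leaves, no call increases the total weight it receives.

Since $\log_{5/4}T_1<59.1$, there are $T_0T_1^{D-1}=O(\delta^{-60}\Lambda)$ leaves. With Lemma 1, this gives the stated number of backups.

**Labels.** Fix the run. For the analysis only, we label each call with a distribution $m$ on states and a rule $\alpha$ that is awake in that call. Let $\tau$ be the floor of $\alpha$. The call *succeeds* if its output $z$ satisfies $\|z-\bar v\|<\tau$. The root has label $(\mu,*)$, so it is enough to show that the root succeeds.

Consider a round with proposal $u$ in a call at depth $d$. Arrange the states along $[0,1)$ in nonincreasing order of their error $|u-\bar v|$, giving state $s$ an interval $E_s$ of length $m(s)$. The child's distribution is
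$$m'(s)=\tfrac58\Big(m(s)+3\,\big|E_s\cap[0,\tfrac15)\big|\Big),$$
so that $\frac58m\le m'\le\frac52m$. The child's rule, and hence its floor $\tau'$, is set as follows.

- The round is *light* if $m\{|u-\bar v|>\tau\}\le1/5$. The child then keeps $\alpha$, and $\tau'=\tau$.
- Otherwise, the round is *heavy*. We choose a *pivot* $s_0$ whose interval meets $[3/16,1/5)$ in positive length, and give the child the rule $(d+1,s_0,\bar v(s_0))$. Then $\tau'=|u-\bar v|(s_0)>\tau$ and $m\{|u-\bar v|\ge\tau'\}\ge3/16$.

The choice of pivot is made below. In both cases,
$$|u-\bar v|(s)>\tau'\quad\Longrightarrow\quad m'(s)=\tfrac52m(s).\tag{5}$$

**Every leaf succeeds.** Consider a leaf with distribution $m$ and floor $\tau$. Let $A$ be the set on which the median of its history has error greater than $\tau$. At each $s\in A$, more than $D/2$ of the proposals have error greater than $\tau$. Floors do not decrease along a branch, so (5) gives
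$$m(s)\ge(5/2)^{D/2}(5/8)^{D/2}\mu(s)=(5/4)^D\mu(s).$$
Hence $\mu(A)\le(4/5)^D\le\delta$, and Lemma 1 applies.

**Choice of pivots.** For a call at depth $d$, define the following distributions on correct experts. Under $\nu$, the rule is $\alpha$, and the four states are drawn independently from $m$. Under $\nu_j$, for $j>d$, the rule is $(j,s_0,\bar v(s_0))$, and all five states are drawn independently from $m$. Put
$$\xi=\nu+\sum_{j=d+1}^D2^{d+1-j}\nu_j,$$
a measure of total mass at most $3$. Let $M_e$ be the ratio of the weight of $e$ returned by the call to the weight received, and set $B_e=\ln(1+cM_e/2)\ge0$. These numbers do not depend on the labels.

Using primes for a child, we claim that pivots can be chosen so that
$$\langle\xi',B'\rangle\le3125\,\langle\xi,B'\rangle\tag{6}$$
in every round. Each term of $\xi'$ with $j\ge d+2$ is at most $2(5/2)^5<3125$ times the corresponding term of $\xi$. In a light round, $\nu'\le(5/2)^4\nu$, and (6) follows.

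In a heavy round, pick the pivot whose interval contains a uniform point of $[3/16,1/5)$. State $s$ is picked with probability at most $80m(s)$, and $m'$ does not depend on the pick. Hence
$$\mathbb E\,\nu'\le80(5/2)^4\nu_{d+1}=3125\,\nu_{d+1}.$$
Thus (6) holds in expectation, and so it holds for some pivot. We fix such pivots from the root downward.

**The root succeeds.** We show by induction from the leaves that a failed call with $T$ rounds satisfies
$$\langle\xi,B\rangle\ge T/1024.\tag{7}$$
A round multiplies the weight of $e$ by
$$(1-c)(1+\psi_e/16)+cM'_e\ \ge\ (1-c)(1+\psi_e/16)(1+cM'_e/2).$$
Using $B_e\ge\ln M_e-\ln(2/c)$ and $\ln(1-c)\ge-2c$, we obtain
$$\langle\xi,B\rangle\ge-3\ln(2/c)-6cT+\sum_{\text{rounds}}X,\qquad X=\langle\nu,\ln(1+\psi/16)\rangle+\langle\xi,B'\rangle.$$
Here we used that the experts drawn from $\nu_j$ are asleep. There are three kinds of rounds.

- *The round is light and the child succeeds.* Then $X\ge0$ by Lemma 2.
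- *The round is heavy and the child succeeds.* Lemma 2 gives $\langle\nu,\psi\rangle\ge1-2(13/16)^4>1/8$. Since $\ln(1+\psi/16)\ge\psi/16-1/256$, we get $X\ge1/256$.
- *The child fails.* It is not a leaf, so (6) and the induction hypothesis give $X\ge\ln(15/16)+512/3125>1/256$.

If more than half of the rounds were of the first kind, the median would succeed. A failed call therefore has $\sum X\ge T/512$. Since $6c<1/2048$ and $3\ln(2/c)<T/2048$, inequality (7) follows.

At the root, each of the distributions $\nu$ and $\nu_j$ is pointwise at most $w^0$, and $\sum_ew^0_eM_e\le W$. Jensen's inequality gives
$$\langle\xi,B\rangle\le3\ln(1+W)<T_0/1024.$$
By (7), the root does not fail.

**Running time.** Measure values in units of $\eta$, so that the guesses and $\tau_0$ are integers.

We first show, by induction, that all proposals are half-integral. Suppose that the history is half-integral, so that all floors are too. Suppose also that some coordinate of $u$ is congruent modulo $1$ to $f\notin\frac12\mathbb Z$. Add $\lambda$ to all coordinates congruent to $f$, and subtract $\lambda$ from all coordinates congruent to $-f$. For small $|\lambda|$, this stays in the box and preserves every tie among the floors and the terms $\pm(a_i-u(s_i))$. Hence $\Phi$ is affine in $\lambda$ near $0$, and so is constant there. This contradicts the lexicographic choice of $u$.

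Next, group the experts by the states they name and by the level $j$ of their rule. There are $O(Dn^5)$ groups, and each is a box of integer points in dimension at most five. Within a group, the gain in a given round is determined by the signs of $O(1)$ affine functions of the guesses. All weights are therefore constant on the faces of an arrangement of polynomially many hyperplanes in dimension at most five. These faces can be listed in polynomial time, and the weight on each is found by replaying the run. The weights have polynomial length, since their common denominator gains $O(1)$ bits per round and their total is at most $W$.

To evaluate $\Phi$ at a rational point, refine each arrangement by the $O(1)$ hyperplanes for that point. On each face, one affine term then attains the loss. Summing this term requires only the number of integer points in the face and their coordinate sums. Integer points of rational polytopes in fixed dimension can be counted in polynomial time [18], and a coordinate sum reduces to a count in one more dimension.

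This yields the value of $\Phi$ and an affine minorant that is tight at the given point. The length of the minorant's coefficients is polynomially bounded, independently of that point. We thus have a polynomial-time separation oracle for the epigraph of $\Phi$ over the box, which is a rational polyhedron of polynomial facet complexity. The equivalence of separation and optimization [19] gives the lexicographically least minimizer in polynomial time. The medians and Algorithm 1 also take polynomial time. ∎

## D Omitted Proofs of Section 4

*Proof of Theorem 3.* Let $\bar k=3(q+1)$ and $n=18\bar k$. The state space is $[n]\times\{+,-\}$, with uniform measure $\mu$. We write functions on it as $v=(v^+,v^-)$.

**The operators.** For $b\in\mathbb R^n$, let $\operatorname{tm}(b)$ be the mean of the middle third of its sorted entries. Equivalently,
$$\operatorname{tm}(b)=\max_{|I|=2n/3}\ \min_{I'\subseteq I,\ |I'|=n/3}\ \frac3n\sum_{i\in I'}b_i.$$
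Write $m^\pm=\operatorname{tm}(v^\pm)$ and $c_j=\gamma^{j-1}/3$. Let $A_1,A_2,\dots$ be independent sets, each formed from six independent uniform draws from $[n]$. For $k\ge1$, define
$$U_k(v)=\max\Big\{m^+,\ \max_{j\le k}\Big[c_j+\tfrac12m^++\tfrac12\min\big(m^-,\ \max_{i\in A_j}v_i^-\big)\Big]\Big\},$$
$$L_k(v)=\min\Big\{m^-,\ \min_{j\le k}\Big[-c_j+\tfrac12m^-+\tfrac12\max\big(m^+,\ \min_{i\in A_j}v_i^+\big)\Big]\Big\}.$$
Let $b_{k,i}$ be the largest $2c_j$ with $j\le k$ and $i\in A_j$, or $0$ if there is no such $j$. Set
$$(F_kv)^+_i=\max\{\gamma U_k,\ \gamma L_k+b_{k,i}\},\qquad(F_kv)^-_i=\min\{\gamma L_k,\ \gamma U_k-b_{k,i}\}.$$

**$F_{\bar k}$ is the Bellman operator of a diffuse game.** Sums distribute over minima and maxima, and minima and maxima distribute over each other. Each coordinate of $F_{\bar k}$ can therefore be written, on all of $\mathbb R^{2n}$, as a finite minimum of finite maxima of functions
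$$v\mapsto r+\gamma\int v\,dp.$$
By inspection of $U_k$ and $L_k$, each constant satisfies $|r|\le3c_1=1$. Each $p$ is the average of a uniform distribution on $n/3$ states and another probability distribution. The former is at most $6\mu$, so $p(A)\le3\mu(A)+1/2$.

Let the leader choose the index of the minimum and the follower the index of the maximum. Repeat terms so that the index sets are the same throughout, and take $g\equiv0$. This is the required game.

**Its value.** Let $b=(b_{\bar k,i})_{i\in[n]}$. We claim that $v^*=(b,-b)$. At most $6\bar k=n/3$ entries of $b$ are nonzero, so $m^+=m^-=0$ at this point. Moreover, $b_i\ge2c_j$ for $i\in A_j$ and $j\le\bar k$. Every bracket in $U_{\bar k}$ is thus at most $0$, and every bracket in $L_{\bar k}$ is at least $0$. Hence $U_{\bar k}=L_{\bar k}=0$, and $(b,-b)$ is the fixed point.

**Blocking.** Say that $A_k$ *blocks* $v$ if
$$\min_{i\in A_k}v_i^+\le m^+\qquad\text{and}\qquad\max_{i\in A_k}v_i^-\ge m^-.$$
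At least a third of the indices satisfy $v^+_i\le m^+$, and at least a third satisfy $v^-_i\ge m^-$. A fresh set therefore blocks a given $v$ with probability at least $1-2(2/3)^6>4/5$.

Suppose that $A_k$ blocks $v$, where $k\le\bar k$. We claim that
$$F_{\bar k}v=F_kv\qquad\text{and}\qquad\|v-v^*\|\ge c_k.\tag{8}$$

Put $\bar m=(m^++m^-)/2$. The $k$th brackets in $U$ and $L$ equal $\bar m+c_k$ and $\bar m-c_k$. For $j>k$, the brackets are at most $\bar m+c_j$ and at least $\bar m-c_j$, respectively. Thus $U_{\bar k}=U_k$, $L_{\bar k}=L_k$, and $\gamma(U_k-L_k)\ge2c_{k+1}$. If $b_{\bar k,i}\ne b_{k,i}$, then both numbers are at most $2c_{k+1}$, and both operators return $\gamma U_k$ and $\gamma L_k$ at index $i$. This proves the first claim.

For the second, take $i\in A_k$ with $v_i^+\le m^+$. Since $\operatorname{tm}$ is nonexpansive and $\operatorname{tm}(b)=0$,
$$2c_k-\|v-v^*\|\le v_i^+\le m^+\le\|v-v^*\|.$$

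**The simulation.** Fix the algorithm's random bits. On each query $v$, reveal new sets in order until one of them, say $A_k$, blocks $v$. Answer with $F_kv$. Treat the output as one further query.

Each query depends only on the sets already revealed, so the unrevealed sets are independent of it. The expected number of sets revealed in total is therefore at most $\frac54(q+1)$. By Markov's inequality, this number is at most $\bar k$ with probability at least $7/12$.

On that event, (8) shows that the simulation coincides with the run on the game $F_{\bar k}$. It also shows that the output has error at least $c_{\bar k}\ge\frac13\gamma^{3(q+1)}$. Averaging over the random bits, some choice of $A_1,\dots,A_{\bar k}$ forces this error with probability at least $7/12$. ∎
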